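# Complete minors and the complexity of parametric cut problems

Claude

*Autonomous unpublished manuscript*

Let $G$ be any graph with $n$ nodes and at least one edge, and let $K_h$ be its largest complete minor. We study the one-parameter minimum cut problems in which a source and a sink are joined to every node of $G$ and the edges of $G$ have nonnegative linear costs. The greatest possible number of segments in the optimal cost curve lies between $2^{\lfloor h/2\rfloor}$ and $2^{h^{O(1)}\log^5 n}$. Hence it is quasi-polynomial on a family of graphs exactly when $h$ is polylogarithmic on that family. When negative costs are allowed, treewidth takes the place of $h$.

*Key words:* Parametric Programming, Minimum Cuts, Graph Minors, Complexity.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and let $I$ be a closed bounded interval. For $\lambda\in I$ put

$$f(\lambda)=\min_{X\subseteq V}\Big\{\sum_{v\in X}a_v(\lambda)+\sum_{uv\in E,\ u\in X,\ v\notin X}c_{uv}(\lambda)\Big\},\tag{1}$$

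where the $a_v$ and $c_{uv}$ are linear (that is, affine) functions. Apart from a linear term, $f$ is the minimum cut value in the network formed by joining a source and a sink to every node of $G$. This is Stone's problem of dividing jobs between two machines [20]. Let $\beta(G)$ be the greatest number of linear segments that $f$ can have when all $c_{uv}$ are nonnegative on $I$, and let $\beta^\pm(G)$ be the same number without the sign restriction.

Carstensen [2] proved that $\beta^\pm(K_n)=2^n$, and asked what conditions keep the number of breakpoints small. Exponential examples with nonnegative costs appear in [3, 17]. Polynomial bounds are known for small integer coefficients [2], for monotone dependence on $\lambda$ [13, 20], and for bounded treewidth [9, 11]; see also the survey [18]. If the network is planar *together with* its source and sink, duality and Gusfield's argument for shortest chains [15] give $n^{O(\log n)}$, which is best possible [12]. Joining the terminals to every node destroys planarity, however. Even for a square grid $G$, the best published bound of which we know is the $2^{O(\sqrt n)}$ that follows from separators.

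We show that a large complete minor is the only cause of exponential behavior. If $G$ has an edge and $K_h$ is its largest complete minor, then

$$\lfloor h/2\rfloor\ \le\ \log\beta(G)\ \le\ h^{O(1)}\log^5 n.\tag{2}$$

Logarithms are to base 2. The implied constant is absolute, so $h$ may grow with $n$. Thus (2) tells, for every family of graphs, whether $\beta$ is quasi-polynomial. For example, one layer of a grid has quasi-polynomially many breakpoints, while two layers can have $2^{\Omega(\sqrt n)}$. We also show that $\beta^\pm$ is governed in the same sense by treewidth, and that the bound $n^{O(k)}$ for fixed treewidth $k$ has the right exponent up to a constant factor.

The main step, in Section 2, applies to every graph and hypergraph: allowing arbitrarily many sources and sinks, in place of one of each, costs only a polylogarithmic factor in the exponent. Section 3 puts the polynomial structure theorem of Gorsky, Seweryn and Wiederrecht [14] into the form we need. Section 4 treats two terminals on the resulting structures, and Section 5 proves (2).

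The two sides of (2) do not match, and the power of $h$ is large. We therefore characterize quasi-polynomial behavior, but not polynomial behavior.

## 2. Many sources and sinks

Let $H$ be a hypergraph on $n\ge2$ nodes. Define $\beta(H)$ as the greatest number of segments of

$$\min_X\Big\{\sum_{v\in X}a_v(\lambda)+\sum_{e\in H}\varphi_e(X\cap e;\lambda)\Big\},\tag{3}$$

where each $\varphi_e$ is linear in $\lambda$ and is submodular for every $\lambda\in I$. For graphs this agrees with the earlier definition.

A *cut function* on $e$ is a submodular function $c_e\ge0$ with $c_e(\emptyset)=c_e(e)=0$. A *network* on $H$ gives each hyperedge a function that is linear in $\lambda$ and is a cut function for each $\lambda\in I$. Write $c(X)=\sum_e c_e(X\cap e)$. Two nodes are adjacent if they share a hyperedge. A hyperedge meets at most one component of $X$, so $c(X)$ is the sum of the costs of these components.

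Let $S_1,\dots,S_k$ be disjoint connected sets, the *sources*. Let $T$, disjoint from them, be a union of $l$ connected sets, the *sinks*. For $A\subseteq\{1,\dots,k\}$ put

$$f_A(\lambda)=\min\{c(X):\ S_i\subseteq X\text{ for }i\in A,\ X\cap T=\emptyset\}.$$

Let $\beta_{k,l}(H)$ be the greatest number of segments of such a function with at most $k$ sources and at most $l$ sinks. Complementation shows that $\beta_{k,l}=\beta_{l,k}$. In $\beta_{1,1}$ we may take the source and sink to be single nodes, since large costs on adjacent pairs will hold a connected set together.

If $f_A$ is linear on an interval, a set optimal at an interior point is optimal on the whole interval. Also, if $A\subseteq B$, $C$ is optimal for $A$, and $X$ is feasible for $B$, then $X\cap C$ is feasible for $A$, and submodularity gives

$$c(X\cup C)\le c(X).\tag{4}$$

We shall remove or merge a fixed fraction of the sources in each round, much as Borůvka's algorithm merges trees. The following lemma lets one choice serve for a whole interval of $\lambda$.

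**Lemma 1.** *Let $K$ have $k\ge2$ elements. For $\lambda\in I$, let $\mathcal R_\lambda$ and $\mathcal L_\lambda$ be nonempty families of subsets of $K$, closed under taking subsets, such that $\mathcal R_\lambda$ shrinks and $\mathcal L_\lambda$ grows as $\lambda$ increases. Call the members of $\mathcal R_\lambda\cap\mathcal L_\lambda$ independent. Then $I$ can be divided into $k^{O(\log k)}$ intervals, each having sets $F$, $D$ and $A_i$ $(i\in D)$ such that, throughout that interval,*

*(a) $F$ and all the $A_i$ are independent;*

*(b) $A_i\cup\{i\}$ is not independent for $i\in D$;*

*(c) $|F|+2|D|\ge k$.*

**Proof.** Suppose that a finite nonempty collection of objects, with sizes in $\{0,\dots,r\}$, varies monotonically with $\lambda$. The largest size changes at most $r$ times. Between changes the sets of largest objects are nested, so one object is largest throughout. We use this observation twice.

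We prove a more general claim. Suppose that, throughout an interval, $F_0$ is independent, $U\subseteq K\setminus F_0$, and every $R\subseteq U$ with $F_0\cup R\in\mathcal R_\lambda$ has $|R|\le m$. If $(2/3)^dm<1$, then the interval can be divided into at most $(k+1)^{2d}$ parts, each having $F\supseteq F_0$ and $D\subseteq U$ that satisfy (a), (b) and $|F\setminus F_0|+2|D|\ge|U|$. The lemma is the case $F_0=\emptyset$, $U=K$, $m=k$.

If $m<1$, take $F=F_0$, $D=U$ and $A_i=F_0$. Otherwise let $r=\lceil2m/3\rceil$. Choose as many disjoint $r$-element sets $R_1,\dots,R_p\subseteq U$ as possible with $F_0\cup R_j\in\mathcal R_\lambda$. This requires at most $k$ points of division. Next choose a largest $L_j\subseteq R_j$ with $F_0\cup L_j\in\mathcal L_\lambda$, for every $j$. This requires at most $pr\le k$ further points in each part. Every $F_0\cup L_j$ is independent.

If some $|L_j|\ge r/2$, then $|L_j|\ge m/3$. Apply induction to $F_0\cup L_j$, $U\setminus L_j$ and $2m/3$.

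Otherwise apply induction to $F_0$, $U\setminus\bigcup R_j$ and $2m/3$, which is allowed because $p$ is maximum. Then add every $i\in R_j\setminus L_j$ to $D$, with $A_i=F_0\cup L_j$. The choice of $L_j$ gives (b), and more than half of each $R_j$ has been added. ∎

**Lemma 2.** *For $k\ge2$ we have $\beta_{k,l}\le k^{O(\log k)}\,\beta_{1,l}^{\,2}\,\beta_{\lfloor4k/5\rfloor,l}$.*

**Proof.** We first show how to remove a set $A$ of sources when $f_A$ is linear on an interval. Let $C$ be optimal for $A$ there, and let $S=\bigcup_{i\in A}S_i$.

Let $P_e$ be the polytope of vectors $y_e\in\mathbb R^e$ with $y_e(e)=0$ and $y_e(Y)\le c_e(Y)$ for all $Y\subseteq e$. By Edmonds' greedy theorem [7],

$$\max_{y_e\in P_e}y_e\cdot x=\int_{\mathbb R}c_e(\{v\in e:x_v>\theta\})\,d\theta.$$

The sum of these expressions, over real $x$ equal to 1 on $S$ and 0 on $T$, has minimum $c(C)$. Linear programming duality therefore gives a maximum flow: vectors $y_e\in P_e$ whose sum $y$ vanishes outside $S\cup T$ and satisfies $y(S)=c(C)$. Choose such flows at the two ends of the interval and interpolate linearly. Since $y(C)=c(C)$, we have $y_e(C\cap e)=c_e(C\cap e)$ for every $e$. Hence

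$$c'_e(Y)=c_e(Y\cup(C\cap e))-y_e(Y\cup(C\cap e))$$

defines a network on the same hypergraph, and $c'(X)=c(X\cup C)-c(C)$ whenever $X\cap T=\emptyset$. By (4),

$$f_B=c(C)+f'_{B\setminus A}\qquad(B\supseteq A),\tag{5}$$

where $f'$ refers to the new network.

Now divide $I$ into at most $k\beta_{1,l}$ intervals on which every $f_{\{i\}}$ is linear. On one of them, call $A$ independent if

$$c(X)-\sum_{i\in A'}f_{\{i\}}\ge0$$

for all $A'\subseteq A$ and all $X$ feasible for $A'$. These inequalities are linear in $\lambda$. Those with negative slope define $\mathcal R_\lambda$ and the others define $\mathcal L_\lambda$. Since $f_{A\cup B}\le f_A+f_B$, a set $A$ is independent exactly when $f_A=\sum_{i\in A}f_{\{i\}}$. In particular, $f_A$ is linear wherever $A$ is independent.

Apply Lemma 1 and take one of its intervals. If $|F|\ge k/5$, remove the sources in $F$ by (5).

Otherwise $|D|\ge2k/5$. By (5), each $f_{A_i\cup\{i\}}$ has at most $\beta_{1,l}$ segments. Divide the interval into at most $k\beta_{1,l}$ parts on which all of these functions are linear. On one part, let $X_i$ be optimal for $A_i\cup\{i\}$, and let $C_i$ be its component containing $S_i$. Then $C_i$ contains some $S_j$ with $j\in A_i$. For if it did not, we would have

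$$c(X_i)=c(C_i)+c(X_i\setminus C_i)\ge f_{\{i\}}+f_{A_i},$$

and $A_i\cup\{i\}$ would be independent.

By (4), requiring the cut to contain all the $C_i$ does not change $f_{\{1,\dots,k\}}$. We may therefore use the components of $\bigcup_jS_j\cup\bigcup_{i\in D}C_i$ as the new sources. There are at most $k-|D|/2\le4k/5$ of them. ∎

**Theorem 1.** *For every hypergraph $H$ on $n\ge2$ nodes,*

$$\log\beta(H)=O\big(\log^2n\cdot\log\beta_{1,1}(H)+\log^4n\big).$$

**Proof.** Fix an order on each $e$. Subtract from $\varphi_e$ its value at $\emptyset$ and the modular function given by its increments along that order. Both are linear in $\lambda$, and what remains is a cut function. Up to a linear term, the resulting node costs can be represented with nonnegative costs by giving each node its own pendant source and pendant sink. Call the enlarged hypergraph $H^+$. Then $\beta(H)\le\beta_{n,n}(H^+)$.

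Iterating Lemma 2 in $H^+$ gives

$$\log\beta_{n,l}=O\big(\log n\,(\log\beta_{1,l}+\log^2n)\big).$$

Use this with $l=1$, and then with $l=n$, noting that $\beta_{1,n}=\beta_{n,1}$.

Finally, $\beta_{1,1}(H^+)\le\beta_{1,1}(H)+2$. A pendant node that is not a terminal follows its neighbor at no cost. A pendant terminal is either cut off alone or kept with its neighbor, which then acts as the terminal. ∎

## 3. Layouts

**Definition.** A *layout* of $G$ consists of:

- a set $A$ of nodes;
- a compact connected surface $\Sigma$, possibly with boundary, and a simple graph $G_0$ drawn in it. The nodes of $G_0$ belong to $V\setminus A$, its edges need not belong to $G$, and it meets $\partial\Sigma$ only in nodes;
- for certain nodes $z\notin A$, a nonempty closed connected subset of $\partial\Sigma$, the *span* of $z$. A node of $G_0$ has a span exactly when it is drawn on $\partial\Sigma$, and it then lies in its span.

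The nodes of $G_0$ off the boundary are *inner*. The *core* consists of the inner nodes and the nodes with spans. The *bag* $B(p)$ of a point $p\in\partial\Sigma$ is the set of nodes whose spans contain $p$. A *bridge* is a component of the graph left when $A$ and the core are deleted from $G$. An *attachment* is the set of core neighbors of a bridge, or the pair of ends of an edge of $G$ within the core.

A triangle of $G_0$ is *facial* if it bounds a disc whose interior misses $G_0$. A *cell* is a set of nodes contained in a bag, or in a node, edge or facial triangle of $G_0$. We speak of an *$\alpha$-layout* if every attachment is a cell, every boundary circle has a point with empty bag, and $|A|$, $2-\chi(\Sigma)$ and all bag sizes are at most $\alpha$. Here $\chi$ is the Euler characteristic.

We use the following theorem [14, Theorem 1.1]. There is a $w=h^{O(1)}$ such that every graph with no $K_{h+1}$ minor is obtained by clique-sums from graphs of this kind: after deleting at most $w$ nodes, the graph is drawn in a surface of Euler genus at most $w$, apart from at most $w$ disjoint vortices. A vortex meets the drawn part in nodes $v_1,\dots,v_m$, lying in this order around an empty disc, and has a path decomposition $X_1,\dots,X_m$ with $v_i\in X_i$ and $|X_i|\le w$.

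The cliques used in these sums need not be cells. That they can be made so is known, without polynomial bounds, from [5, Theorem 4]. We give a direct argument that keeps the bounds.

**Lemma 3.** *If $h\ge2$ and $G$ has no $K_{h+1}$ minor, then $G$ has an $h^{O(1)}$-layout whose bridges have at most $n/2$ nodes each.*

**Proof.** In the tree of clique-sums choose a summand whose deletion leaves components of at most $n/2$ nodes. Remove the interiors of the vortex discs. Let a vortex node span the boundary from the first to the last $v_i$ whose set $X_i$ contains it. Call the nodes now drawn on the boundary *old*. We have a layout with bridges of the required size and with these properties:

(i) Any two nodes in an attachment are adjacent in $G_0$ or have intersecting spans.

(ii) In an attachment containing an inner node, any two nodes not adjacent in $G_0$ are old.

(iii) Bags have size at most $w$ at old nodes of $G_0$, at most $w+1$ at its other boundary nodes, and at most $2w+2$ everywhere.

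Suppose that a set $Z$ divides the rest of the core into two classes and that no attachment meets both. One class, together with the bridges adjacent to it, has at most $n/2$ nodes. To *discard* that class is to remove it from the core. The new bridges then have at most $n/2$ nodes, and their attachments lie in $Z$. In each division below, it is (i) that prevents an attachment from meeting both classes.

*Operation 1.* Let $Z$ be the node set of a triangle of $G_0$ that is not facial.

If the triangle bounds a disc, discard either the nodes inside it or the core nodes outside it. In the first case the triangle becomes facial. In the second, replace $\Sigma$ by the sphere obtained by capping the disc, and drop all spans.

If it bounds no disc, move $Z$ to $A$, push the curve off $\partial\Sigma$, cut along it, and cap the new holes. If there are two components, discard one. The Euler characteristic increases. Properties (i)–(iii) survive in all cases.

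*Operation 2.* Let $P$ be either

(a) an edge $uv$ of $G_0$ whose ends are on the boundary and have disjoint spans, or

(b) a path $uxv$ in $G_0$ within one attachment, with $x$ inner and $u,v$ not adjacent in $G_0$.

In case (b), $u$ and $v$ are old. Put $Z=V(P)\cup B(u)\cup B(v)$ and cut $\Sigma$ along $P$. Each core node outside $Z$ lies, with its span, in one component.

If there is one component, or two of which neither is a disc, move $Z$ to $A$, and discard a component if there are two. Again the Euler characteristic increases.

Otherwise discard one side but keep $Z$ in the core. Restrict $G_0$ and the spans to the remaining side, whose boundary now includes $P$. Choose a point $m$ inside the edge of $P$ at $u$. Extend the spans of $B(u)$ along $P$ from $u$ to $m$, and those of $B(v)$ from $v$ to $m$. In case (b), let $x$ span from $x$ to $m$. Then push the edges of $P$ slightly into the surface.

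We check this last case. We have $B(m)=Z$. If two surviving nodes were joined by an edge, or had spans meeting, on the discarded side, then both are in $Z$. So (i) holds, and spans that intersected still do. An attachment containing an inner node is drawn wholly on the remaining side. No edge between its nodes is lost, since $P$ is an induced path, so (ii) holds. Bags on the surviving part of the former boundary do not grow. In (b) we have $B(x)=B(v)\cup\{x\}$ with $v$ old, and in both cases $|Z|\le2w+2$. So (iii) holds.

Every operation lexicographically decreases the triple consisting of $-\chi(\Sigma)$, the number of inner nodes, and the number of edges of type (a). The process therefore stops. The set $A$ grows only when $\chi$ increases, which happens at most $2w$ times, and it grows by at most $2w+2$ each time.

At the end, an attachment containing an inner node is a clique of $G_0$ whose triangles are all facial. It is a cell unless $G_0$ is $K_4$ on the sphere, in which case we move these four nodes to $A$. In any other attachment the spans intersect pairwise. Choose one point on each boundary circle and move its bag to $A$. The remaining spans are intervals on lines, so pairwise intersecting ones have a common point. Every attachment is now a cell. ∎

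## 4. Two terminals on a layout

The next lemma is the counting argument behind Gusfield's bound [15].

**Lemma 4.** *Let functions be arranged in $d$ layers of at most $W$ functions each. Suppose that each is a minimum of at most $W$ sums of linear functions and functions from earlier layers. Then each has at most $W^{2d}$ segments.*

**Proof.** Where the earlier layers are linear, each function of the next layer has at most $W$ segments. So that layer divides the interval into at most $W^2$ parts. ∎

We describe a cut by the curves that bound it. Recording the homology of such curves is a familiar device for cuts on surfaces; see [10]. Here we must also control how the curves pair up along the boundary.

**Lemma 5.** *Let $\alpha,n\ge2$, and let $H$ be a hypergraph on the core of an $\alpha$-layout, with at most $n$ nodes, whose hyperedges are cells. Then $\log\beta_{1,1}(H)\le\alpha^{O(1)}\log^2n$.*

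**Proof.** Fix a network on $H$ and terminal nodes $s,t$. Add nodes and edges of no cost to extend $G_0$ to a simplicial triangulation of $\Sigma$ with $M=O(n+\alpha)$ triangles. Do this so that the facial triangles are kept and the ends of all spans are vertices.

Start each boundary circle at a vertex with empty bag, and list the boundary edges in order, one circle after another. Call them *positions*. For a position $p$, let $B_p$ consist of its two ends, the first vertex of its circle, and all nodes whose spans meet it. Then $|B_p|=O(\alpha)$, and the positions $p$ with a given node in $B_p$ are consecutive. Assign each hyperedge to a triangle or a set $B_p$ containing it. This gives cut functions $c_\Delta$ and $c_p$ whose sum is $c$.

The *anchors* are the first vertices of the circles, together with those of $s,t$ that are vertices of the triangulation. Fix 0–1 values $x$ on the anchors, and put $x_s=1$ and $x_t=0$. It suffices to treat each of the at most $2^\alpha$ choices separately.

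Choose at most $\alpha$ cycles which, with the triangles, span the rational cycle space of the triangulation. Also choose a path from one anchor to each of the others. The *signature* of an antisymmetric integer function $z$ on directed edges is the vector of its sums along these cycles and paths. Write $\delta y(u,v)=y_u-y_v$. All functions $\delta y$ with $y=x$ on the anchors have the same signature $\eta^*$. Conversely, if $z$ sums to zero around every triangle and has signature $\eta^*$, then $z=\delta y$ for an integer function $y$ equal to $x$ on the anchors.

A *strip* is a sequence $e_0,\Delta_1,e_1,\dots,\Delta_r,e_r$ of directed edges and triangles. Consecutive triangles are distinct, and $e_{i-1},e_i$ are the two edges of $\Delta_i$ leaving some nonempty proper subset $Y_i$ of its vertices. The cost of the strip is $\sum c_{\Delta_i}(Y_i)$. It is *open* if $e_0,e_r$ are distinct boundary edges. It is *closed* if $e_0=e_r$ and $\Delta_1\ne\Delta_r$, and then $e_0$ is counted only once. Strips may repeat triangles and may overlap one another.

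A *plan* consists of 0–1 values $x$ on $\bigcup B_p$, agreeing with those already fixed, and a family of open and closed strips, such that:

- each position cut by $x$, directed from 1 to 0, is an end of exactly one strip, and no other position occurs;
- the sum $z$ of all directed edges of the strips has signature $\eta^*$.

Its cost is $\sum c_p(x)$ plus the costs of its strips.

**Claim.** The least cost of a plan equals the least cost of a cut with the fixed values.

Given a cut $X$, the triangles that it splits form disjoint strips. These make a plan of cost $c(X)$, which we call the *natural* plan.

Conversely, take any plan. Each occurrence of an edge of a triangle $\Delta$ in a strip is next to exactly one occurrence of $\Delta$. Hence on $\Delta$ we have $z=\sum\delta1_{Y_i}$, summed over the occurrences of $\Delta$. So $z$ sums to zero around triangles, and $z=\delta y$ as above. On the boundary $z=\delta x$, and every circle has an anchor, so $y=x$ there. Let $X$ consist of the vertices with $y\ge1$ and the nodes with $x=1$.

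On $\Delta$, the function $y$ differs from $\sum1_{Y_i}$ by a constant. Replacing incomparable pairs of the $Y_i$ by their union and intersection does not increase their total cost, and eventually turns them into the level sets of that sum. Now $X\cap\Delta$ is one of these level sets, or is $\emptyset$ or $\Delta$. Since $c_\Delta\ge0$, we get $c_\Delta(X\cap\Delta)\le\sum c_\Delta(Y_i)$. This proves the claim.

It remains to build, in few layers, a collection of plans containing all the natural ones. We keep only signatures with entries of absolute value at most $3M$. These suffice for every part of a natural plan, and there are $M^{O(\alpha)}$ of them.

For strips, use one function for each choice of first and last edge, first and last triangle, and signature. Layer $j$ combines at most two strips from layer $j-1$. After $O(\log M)$ layers all natural strips have been built. Another $O(\log M)$ layers build families of closed strips, with one function for each signature.

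For the boundary, a *partial plan* on a set $J$ of positions consists of values on $\bigcup_{p\in J}B_p$ and open strips pairing the cut positions in $J$. It is *elementary* if $J$ is one uncut position or two paired positions. Its *state* consists of $J$, its signature, and its values on the nodes that also lie in some $B_p$ with $p\notin J$. We allow only sets $J$ that are unions of at most $q$ intervals, where $q=O(\alpha^2)$ is fixed below. A state then records $O(q\alpha)$ values, so there are $n^{\alpha^{O(1)}}$ states. Begin with the elementary partial plans. In each later layer, combine at most $q$ earlier partial plans on disjoint sets with consistent values. Both consistency and the new state are determined by the old states.

We show that $O(\log M)$ such layers suffice for a natural plan. Let $\Gamma$ be the graph whose nodes are its elementary parts, two being adjacent if they contain consecutive positions. Its degrees are at most 4.

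Draw the open strips as disjoint curves between midpoints of positions, and join consecutive midpoints along each circle. Cap each circle with a disc containing a new node joined to all its midpoints. This graph lies on a surface of Euler genus at most $\alpha$ and is dominated by at most $\alpha$ nodes, so its components have radius $O(\alpha)$. A graph of Euler genus $g$ and radius $r$ has treewidth $O((g+1)r)$ [6]. Since $\Gamma$ comes from a minor of this graph by adding fewer than $\alpha$ edges, its treewidth is $O(\alpha^2)$. By Bodlaender's theorem [1], it has a rooted binary tree decomposition of width $O(\alpha^2)$ and depth $O(\log M)$.

Assign each node of $\Gamma$ to the highest tree node containing it. Let $V_\tau$ be the set assigned to $\tau$ and its descendants. Every neighbor of $V_\tau$ outside $V_\tau$ belongs to the part at $\tau$. Hence $O(\alpha^2)$ edges leave $V_\tau$, and its positions form $O(\alpha^2)$ intervals. Moreover, $V_\tau$ is the union of the sets of its children and $O(\alpha^2)$ elementary parts. This is the required construction, for a suitable $q$.

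A final layer combines a partial plan on all positions with closed strips of the complementary signature. Lemma 4 applies with $d=O(\log M)$ and $W=n^{\alpha^{O(1)}}$. ∎

## 5. Arbitrary graphs

Neither $\beta$ nor $\beta^\pm$ increases on passing to a minor, since zero costs imitate deletion and large costs imitate contraction. Our lower bounds for $\beta$ come from one construction, which reads off the digits of $\lambda$ in the spirit of [3, 17].

**Lemma 6.** *Suppose that the nodes of a graph have levels $1,\dots,r$, all of which occur, and that every node has a neighbor on each lower level. Form $G$ by replacing each node by two copies and each edge by the four edges between copies. Then $\beta(G)\ge2^r$.*

**Proof.** Let the original graph have $N$ nodes. Describe the sides of the two copies of $v$ by $\sigma_v,\tau_v\in\{-1,1\}$. If $v$ has level $l$, choose a neighbor $v_j$ on each level $j<l$, and give $v$ the cost

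$$-\varepsilon^l\Big[\sigma_v\Big(\lambda+\sum_{j<l}3^{-j}\tau_{v_j}\Big)+\tau_v\Big(-\lambda+\sum_{j<l}3^{-j}\sigma_{v_j}\Big)\Big],\qquad \varepsilon=\frac{3^{-r}}{5N}.$$

Every product of two variables has a negative coefficient. So, up to a linear term, the total has the form (1) with $c_{uv}\ge0$.

For $d\in\{-1,1\}^r$ take $\lambda=\sum d_j3^{-j}$. We claim that the unique optimum has $(\sigma_v,\tau_v)=(d_l,-d_l)$ for every $v$ on level $l$. Consider another choice, and let $l$ be the first level on which it differs. On that level the bracket equals $(\sigma_v-\tau_v)\sum_{j\ge l}d_j3^{-j}$. This sum has sign $d_l$ and absolute value at least $3^{-r}/2$, so the other choice loses at least $3^{-r}\varepsilon^l$. Every bracket has absolute value at most 2, so higher levels gain at most $4N\varepsilon^{l+1}$, which is less. Thus $2^r$ different cuts are each uniquely optimal somewhere. ∎

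**Theorem 2.** *If $G$ has $n$ nodes and its largest complete minor is $K_h$, $h\ge2$, then*

$$2^{\lfloor h/2\rfloor}\le\beta(G)\le2^{h^{O(1)}\log^5n}.$$

**Proof.** For the lower bound, apply Lemma 6 to $K_{\lfloor h/2\rfloor}$.

Let $b(n)$ be the largest value of $\beta$ on graphs with at most $n$ nodes and no $K_{h+1}$ minor. Take the $\alpha$-layout of Lemma 3. For a bridge $K$ and a subset $Y$ of its neighborhood $N(K)$, let $g_K(Y;\lambda)$ be the least total of the terms of (1) involving $K$, given that $X\cap N(K)=Y$. Up to a linear term this is a problem (1) on $G[K]$, so it has at most $b(\lfloor n/2\rfloor)$ segments. Since $|N(K)|=O(\alpha)$, we can divide $I$ into $n2^{O(\alpha)}b(\lfloor n/2\rfloor)$ intervals on which all these functions are linear.

Each $g_K$ is submodular in $Y$, being a partial minimum of a submodular function. On one of the intervals, fix $X\cap A$ in one of at most $2^\alpha$ ways. What remains is, up to a linear term, a problem (3) whose hyperedges are attachments, and hence cells. By Theorem 1 and Lemma 5 it has at most $2^{\alpha^{O(1)}\log^4n}$ segments. A minimum of concave functions has no more segments than they have together. Therefore

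$$b(n)\le2^{h^{O(1)}\log^4n}\,b(\lfloor n/2\rfloor),$$

and the upper bound follows. ∎

**Corollary 1.** *For any family of graphs, $\beta(G)\le2^{(\log n)^{O(1)}}$ throughout the family if and only if its complete minors have order $(\log n)^{O(1)}$. Likewise, $\beta(G)\ge2^{n^{\Omega(1)}}$ along a sequence of graphs if and only if they have complete minors of order $n^{\Omega(1)}$.*

In the first case the whole curve can be found with quasi-polynomially many maximum flow computations, by the method of Eisner and Severance [8]. The upper bound also applies to the parametric closure problem of [9], with $G$ the Hasse diagram of the order.

**Theorem 3.** *There is a constant $\gamma>0$ such that every graph with $n$ nodes and treewidth $k\ge1$ satisfies*

$$2^{\Omega(k^\gamma)}\le\beta^\pm(G)\le2^{k+1}n^{k+2}.$$

*Moreover, for all $k,l\ge1$ there is a graph with $n=k2^l$ nodes and treewidth less than $4k$ for which $\beta(G)\ge(n/k)^k$.*

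**Proof.** The upper bound is the separator argument of [11]. Some set of at most $k+1$ nodes leaves components of sizes $n_i\le n/2$. After fixing the values on this set, the components are independent. By induction they contribute at most $\sum2^{k+1}n_i^{k+2}\le n^{k+2}$ segments, and there are at most $2^{k+1}$ choices of values.

For the lower bound, start from Carstensen's problem on $K_r$ [2, Theorem 2]. It has $2^r$ segments, and its cost is linear in the 0–1 variables $\pi_i$ and $|\pi_i-\pi_j|$. A planar circuit of $r^{O(1)}$ NAND gates computes all of these, since crossings can be replaced by planar subcircuits [16]. Give each gate its own input variables $x,y$ and output variable $z$. The quadratic

$$xy-2(1-z)(x+y)+3(1-z)$$

is zero when the gate is correct and at least 1 otherwise. The quadratic $(x-x')^2$ does the same for a wire. Adding large multiples of these to the cost gives a problem (1), with signed costs and $2^r$ segments, on a planar graph with $r^{O(1)}$ nodes. That graph is a minor of every graph whose treewidth exceeds a fixed polynomial in $r$ [4, 19].

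For the last statement we use the standard bad example for first-fit coloring. Start with one node on level 1. Repeat the following $l-1$ times: raise every level by one, and attach a new leaf on level 1 to each node. The resulting tree has $2^{l-1}$ nodes. Replace each node on level $i$ by a $k$-clique with levels $(i-1)k+1,\dots,ik$, and join adjacent cliques completely. Lemma 6 gives a graph with $k2^l$ nodes, treewidth less than $4k$, and at least $2^{kl}=(n/k)^k$ segments. ∎

**Corollary 2.** *In a minor-closed class, the largest $\beta(G)$ among graphs with at most $n$ nodes is*

*(a) polynomially bounded, if the class omits a planar graph;*

*(b) between $n^{\Omega(\log n)}$ and $n^{O(\log^4n)}$, if it contains all planar graphs but not all graphs;*

*(c) $2^{\Theta(n)}$, if it contains all graphs.*

**Proof.** In case (a) the treewidth is bounded [19], and Theorem 3 applies. The lower bound in (b) is the planar cut example of [12]. The rest follows from Theorem 2 and the fact that there are only $2^n$ cuts. ∎

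## Conclusions

Our bounds leave the following questions.

(1) Can $h^{O(1)}$ in Theorem 2 be replaced by $O(h)$, perhaps with a higher power of $\log n$? This would seem to require a proof that avoids the structure theorem.

(2) For planar $G$, is the true order $n^{\Theta(\log n)}$? In particular, is the factor $\log^2n$ in Theorem 1 needed?

(3) Which families of graphs, not assumed to be closed under minors, have polynomial $\beta$?

(4) Does Theorem 1 have an analogue for the assignment problem, about which Carstensen also asked? Our proof relies on (4), which makes the merging of two sources permanent, and we have found no substitute for it there.
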